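# Self-annealing of the NGD step size on piecewise linear stochastic losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic method SNGD cuts its step size when a sampled secant ratio is too large, and otherwise multiplies it by $1+\varepsilon_k$. On smooth losses its step size stays bounded below, and it is only known to reach a neighborhood of the solution. We ask what the same method does on piecewise linear losses. Under a scale-free condition on the expected loss, it converges almost surely to the exact minimizer. With $\varepsilon_k=h/k$ and $h$ large enough, its last iterate adapts to the unknown order of growth of the objective, with no logarithmic loss, restarts, averaging or diameter bound. With a small constant $\varepsilon_k$ it converges linearly on sharp problems. For least absolute deviations with spherical design we find the exact convergence exponent. It does not depend on the noise density, and it is only of order $d^{-1/2}$ when $\{\varepsilon_k\}$ is summable, as the existing theory requires.

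## 1 Introduction

Step sizes built from differences of gradients are meant to estimate a Lipschitz constant. Losses such as the absolute deviation and the hinge have no such constant. We show that one of these step sizes works on such losses by a different mechanism.

We consider the problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E[f_\xi(x)],$$

where each $f_\xi$ is convex and $f$ has a unique minimizer $x^*$. We fix a measurable subgradient $g_\xi(x)\in\partial f_\xi(x)$ and write $\nabla f(x)=\mathbb E[g_\xi(x)]$ and $F(x)=f(x)-f(x^*)$. The flatness of $f$ is measured by the modulus

$$\omega(\delta)=\sup\{\|x-x^*\|:\ x=x^*\text{ or }\|\nabla f(x)\|\le\delta\}.$$

It has order $\delta^{1/\beta}$ if $F$ grows like $\|x-x^*\|^{1+\beta}$, and it vanishes for small $\delta$ if the minimum is sharp. We write $m_d=\mathbb E|u_1|$ for $u$ uniform on the unit sphere. Recall that $m_d\ge\sqrt{2/(\pi d)}$, with asymptotic equality.

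Chung, Chung and Hoai [6] proposed SNGD (Algorithm 1 below). For $L$-smooth, strongly convex sample losses and summable $\{\varepsilon_k\}$, they show that $\lambda_k\ge\min\{\lambda_0,\eta_1/L\}$ and that, for suitable $\eta_0,\eta_1$, the iterates approach a neighborhood of $x^*$. Their experiments with its momentum variants use $\varepsilon_k=k^{-0.9}$, which is not summable.

*What does SNGD do when the sample losses have kinks, and what is the role of $\{\varepsilon_k\}$ then?*

On a piecewise linear loss, the sampled secant ratio is either zero or of order $1/\lambda_{k-1}$, so its size says nothing about curvature. The information lies in how often it is nonzero. The chance that a step crosses a kink of a fresh sample is controlled by the length of the step times the curvature of $f$. Cuts therefore become rare as the step shrinks, and $\varepsilon_k$ acts as a target frequency of cuts. We prove three results.

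1. With summable $\{\varepsilon_k\}$, the unmodified method converges almost surely to $x^*$ (Theorem 4.1).
2. With slowly decreasing $\varepsilon_k$ and a modulus of polynomial growth, $\mathbb E\|x^k-x^*\|=O(\omega(\sqrt{\varepsilon_k}))$. For $\varepsilon_k=h/k$ with $h$ large this is $O(\omega(k^{-1/2}))$ (Theorem 4.2 and Corollary 4.1). Proposition 4.1 gives a matching lower bound.
3. For least absolute deviations with spherical design, $\|x^k-x^*\|=k^{-\tau+o(1)}$ almost surely, where
$$\tau=\frac{2(1+h)}{d\,m_d\log(2/\eta_1)},$$
provided $\tau\le1/2$. The summable case is $h=0$ (Theorem 5.1).

Section 2 reviews earlier work. Section 3 contains the step size lemmas, Section 4 the convergence theorems, and Section 5 the application to regression.

## 2 Related work

The step size of SNGD comes from [9, 14] and is related to that of Malitsky and Mishchenko [15]. The stochastic results of [6, 15] assume smooth sample losses and, outside the interpolation regime, leave an error term that does not vanish. Aujol, Bigot and Castera [2] remove this term, still for smooth losses, by inserting a prescribed decaying factor into the step size. We know of no earlier proof that such a rule converges on nonsmooth stochastic losses.

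Juditsky and Nesterov [10] adapt to an unknown growth exponent by restarts, at the cost of a logarithm. For strongly convex problems, Carmon and Hinder [3] lose only double logarithms, also with restarts. Chatterjee, Duchi, Lafferty and Zhu [4] identify $\omega(k^{-1/2})$ as the local minimax benchmark in one dimension and attain it up to logarithms. They ask about removing the logarithms, about sharp minima, and about higher dimensions. We obtain all three in a different model: the losses are piecewise linear, Assumption 3.2 holds, and each sample can be evaluated at two points. The results of [3, 4, 10] need none of these restrictions.

In online quantile regression, Shen, Xia and Zhou [18] obtain optimal rates with a two-phase schedule that uses the distance to the solution and a lower bound on the noise density. Davis, Drusvyatskiy and Charisopoulos [7] obtain linear convergence on sharp problems with a geometric schedule tuned to an initial distance bound. SNGD needs neither a distance nor a noise scale, and it allows the noise density to vanish or blow up at zero. Our constants have a worse dependence on the dimension.

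Some ingredients have precedents. Kesten [11] and Plakhov and Cruz [16] adapt step sizes to sign changes between successive noisy observations, whereas SNGD compares one sample at two points. Crossing probabilities are used in [5] to prove smoothness of an expected loss, and Lemma 3.2 goes in the opposite direction. Potentials that penalize a step size that is too small appear in the analysis of evolution strategies [1].

## 3 Step Size

**Algorithm 1** (SNGD, Algorithm 5 of [6], without the requirement $\sum\varepsilon_k<\infty$)

> Choose $x^0\in\mathbb R^d$, $\lambda_0>0$, $0<\eta_1<\eta_0$ and $\varepsilon_k>0$. Set $x^1=x^0-\lambda_0g_{\xi^0}(x^0)$. For $k=1,2,\dots$:
>
> 1. Draw a fresh sample $\xi^k$. Let $\zeta^k=\xi^k$ (Option I), or draw $\zeta^k$ independently (Option II).
> 2. Put $L_k=\|g_{\zeta^k}(x^k)-g_{\zeta^k}(x^{k-1})\|$.
> 3. If $\lambda_{k-1}L_k>\eta_0\|x^k-x^{k-1}\|$, make a *cut*: $\lambda_k=\eta_1\|x^k-x^{k-1}\|/L_k$. Otherwise put $\lambda_k=(1+\varepsilon_{k-1})\lambda_{k-1}$.
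> 4. Put $x^{k+1}=x^k-\lambda_kg_k$, where $g_k=g_{\xi^k}(x^k)$.

All results hold for both options. We assume $\varepsilon_k\le1$; asymptotic statements need this only for large $k$.

### 3.1 Assumptions

**Assumption 3.1.** *There is $\sigma\in(0,1]$ such that:*

- *(a) each value of $g_\xi$ is zero or has norm in $[\sigma,1]$;*
- *(b) for each $\xi$, distinct values of $g_\xi$ are more than $\eta_0$ apart;*
- *(c) $\mathbb P(g_\xi(x)\ne0)\ge\sigma$ for every $x$.*

The bound $1$ is a normalization, since multiplying the losses by a constant and dividing $\lambda_0$ by it leaves the iterates unchanged.

**Assumption 3.2.** *On $\mathbb R^d\setminus\{x^*\}$, $f$ has a locally Lipschitz gradient, and for some $\kappa\ge1$,*

$$F(x)\,\|\nabla^2f(x)\|\le\kappa\|\nabla f(x)\|^2\quad\text{almost everywhere.}$$

This does not fix the order of growth. The inequality holds with $\kappa=1$ for $F=\|x-x^*\|^{1+\beta}$, for every $\beta\ge0$. Section 5.1 verifies both assumptions in regression and classification models.

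In Sections 3, 4.1 and 4.2, the letters $c,C,c_i,C_i$ denote positive constants that depend only on $\eta_0,\eta_1,\sigma$. We put $K=\kappa\sqrt d$. Let $\mathbb E_k$ be the expectation given the samples of index less than $k$, and let $p_k$ be the corresponding probability of a cut at iteration $k$. We write

$$\ell_k=(1+\varepsilon_{k-1})\lambda_{k-1},\qquad F_k=F(x^k),\qquad n_k=\|\nabla f(x^k)\|,\qquad D_k=n_k^2+p_k.$$

These quantities are determined before iteration $k$.

### 3.2 Step size lemmas

**Lemma 3.1.** *A cut occurs exactly when $L_k\neq0$. At a cut, $q_0\le\lambda_k/\ell_k\le q$, where $q_0=\eta_1\sigma/4$ and $q=\eta_1/\eta_0<1$. Moreover,*

$$\|\nabla f(x^k)-\nabla f(x^{k-1})\|\le2p_k,\qquad \|\mathbb E_k[\lambda_kg_k]-\ell_k\nabla f(x^k)\|\le\ell_kp_k.\tag{1}$$

*Proof.* The test reads $L_k>\eta_0\|g_{k-1}\|$, so there is no cut if $L_k=0$. If $L_k\ne0$, then $\eta_0<L_k\le2$ and $g_{k-1}\neq0$. Hence there is a cut, and

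$$\lambda_k/\lambda_{k-1}=\eta_1\|g_{k-1}\|/L_k\in[\eta_1\sigma/2,\,q].$$

The bounds (1) follow from $\mathbb E_kL_k\le2p_k$ and $\mathbb E_k|\ell_k-\lambda_k|\le\ell_kp_k$. □

The next lemma says that short steps are rarely cut.

**Lemma 3.2.** *If $x\ne x^*$ and $\|y-x\|\le F(x)/(16\kappa)$, then*

$$\mathbb P\big(g_\xi(y)\ne g_\xi(x)\big)\le CK\,\frac{\|\nabla f(x)\|^2}{F(x)}\,\|y-x\|.$$

*Proof.* Consider the ball of radius $F(x)/(8\kappa)$ about $x$. Since $f$ is 1-Lipschitz, $F\ge F(x)/2$ on this ball. By Assumption 3.2, $\log\|\nabla f\|$ is Lipschitz there with constant $2\kappa/F(x)$, so $\|\nabla f\|^2\le2\|\nabla f(x)\|^2$. Thus $\nabla f$ is Lipschitz on the ball with constant

$$H=4\kappa\|\nabla f(x)\|^2/F(x).$$

Let $s=\|y-x\|>0$ and $\Delta=g_\xi(y)-g_\xi(x)$. For a unit vector $u$, the subgradient inequalities at $y$ and at $x$ give

$$s\langle\Delta,u\rangle\le f_\xi(y+su)-f_\xi(x)-\langle g_\xi(x),y+su-x\rangle.$$

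The right side is nonnegative and has mean at most $2Hs^2$. Hence $\mathbb E\langle\Delta,u\rangle_+\le2Hs$. Averaging over $u$ gives $\mathbb E\|\Delta\|\le4Hs/m_d$. Finally, $\|\Delta\|>\eta_0$ whenever $\Delta\ne0$. □

With $A=4/(1-q)$ and a parameter $\theta\in(0,1/2]$, define

$$V_k=F(x^{k-1})+\langle\nabla f(x^{k-1}),x^k-x^{k-1}\rangle+A\ell_k,\qquad W_k=V_k\,(V_k/\ell_k)^\theta.$$

The term $A\ell_k$ lets the cuts pay for the linearization error. The factor $(V_k/\ell_k)^\theta$ penalizes a step size that is too small. For each fixed $k$ these random variables are bounded, by Lemma 3.1.

**Lemma 3.3** (Descent lemma). *We have $W_k\ge F_k+\ell_k$. There are $c_0>0$ and $C_0\ge1$ such that, for $\theta=c_0/K$,*

$$\mathbb E_kW_{k+1}\le\Big(1-\frac{\theta\varepsilon_k}4\Big)W_k-\frac14\ell_kD_k+C_0\varepsilon_k\ell_k.\tag{2}$$

*Proof.* Write $V_k=F_k-B_k+A\ell_k$. Convexity and (1) give

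$$0\le B_k\le\langle\nabla f(x^k)-\nabla f(x^{k-1}),x^k-x^{k-1}\rangle\le2p_k\ell_k.$$

Therefore $F_k+\ell_k\le V_k\le F_k+A\ell_k$, which proves the first claim.

We now drop the index $k$, and put $\rho=\ell/V\le1$ and $t=\lambda/\ell$. Then $V_{k+1}=(1+\rho X)V$, where

$$X=B/\ell-t\langle\nabla f(x^k),g_k\rangle+A\varepsilon t-A(1-t).$$

By Lemma 3.1,

$$\mathbb E_kX\le2p-n^2+p+A\varepsilon-A(1-q)p=A\varepsilon-D.$$

Also $|X|\le2p+n+A\varepsilon+A\mathbf 1_{\rm cut}$. Hence $|X|\le C$ and $\mathbb E_kX^2\le C(D+\varepsilon)$.

Let $Z=\ell_k/\ell_{k+1}=1/((1+\varepsilon)t)$, so that $Z\le1-\varepsilon/2+\mathbf 1_{\rm cut}/q_0$. The inequality $z^\theta\le1-\theta+\theta z$, with $z=(1+\rho X)Z$, gives

$$W_{k+1}/W\le(1-\theta)(1+\rho X)+\theta(1+\rho X)^2Z.$$

The bounds on $X$ and $Z$ imply

$$\mathbb E_k[(1+\rho X)^2Z]\le1-\varepsilon/2+C\rho(D+\varepsilon)+Cp.$$

Consequently,

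$$\mathbb E_kW_{k+1}/W\le1-\tfrac12\theta\varepsilon-\tfrac12\rho D+C_1\rho\varepsilon+C_1\theta(\rho D+p).\tag{3}$$

We claim that $p\le CK\rho D$. There are two cases.

- If $\ell\ge F_k/(16\kappa)$, then $\rho\ge1/(16\kappa+A)$, and the claim follows from $p\le D$.
- If $\ell<F_k/(16\kappa)$, then $V\le(1+A)F_k$. Lemma 3.2 with $x=x^k$ and $y=x^{k-1}$ gives $p\le CKn^2\ell/F_k\le CK(1+A)\rho n^2$.

For $c_0$ small, the last term of (3) is therefore at most $\rho D/4$.

Multiply (3) by $W$ and note that $\rho W=\ell\rho^{-\theta}\ge\ell$. It remains to bound $C_1\rho\varepsilon W$. If $C_1\rho\le\theta/4$, this term is at most $\theta\varepsilon W/4$. Otherwise $\rho^{-\theta}\le(4C_1/\theta)^\theta\le C$, and it is at most $C_0\varepsilon\ell$. □

From now on $\theta=c_0/K$.

## 4 Convergence of SNGD

Assumptions 3.1 and 3.2 are in force throughout this section. We use two standard facts.

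- **Robbins–Siegmund theorem** [17]. Suppose that nonnegative adapted sequences satisfy $\mathbb E_kY_{k+1}\le(1+a_k)Y_k+b_k-z_k$, with $\sum(a_k+b_k)<\infty$ almost surely. Then almost surely $Y_k$ converges and $\sum z_k<\infty$. It suffices that the inequality hold from a random index on, since its defect can be added to $b_k$.
- **Lévy's lemma** [8]. For an adapted sequence of events, almost surely the number of occurrences and the sum of the conditional probabilities are either both finite, or both infinite with partial sums that are asymptotically equal.

### 4.1 Summable growth

**Theorem 4.1.** *If $\sum\varepsilon_k<\infty$, then $\lambda_k\to0$ and $x^k\to x^*$ almost surely.*

*Proof.* Lemma 3.3 gives $\mathbb E_kW_{k+1}\le(1+C_0\varepsilon_k)W_k-\ell_kn_k^2/4$. Hence almost surely $W_k$ is bounded and $\sum\ell_kn_k^2<\infty$. The sequence $\lambda_k/\prod_{j<k}(1+\varepsilon_j)$ is nonincreasing, so $\lambda_k$ converges.

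Suppose its limit is positive. Then $n_k\to0$, and so $x^k\to x^*$, because $f$ is convex with a unique minimizer. But Assumption 3.1 and Lévy's lemma give $\|x^{k+1}-x^k\|\ge\sigma\lambda_k$ infinitely often, a contradiction.

Thus $\ell_k\to0$, and $F_k^{1+\theta}\le W_k\ell_k^\theta\to0$. □

### 4.2 Non-summable growth

We first note that for every $x$ and $\delta>0$,

$$\|x-x^*\|\le\omega(\delta)+F(x)/\delta.\tag{4}$$

Indeed, let $y$ minimize $f+\delta\|\cdot-x\|$. Then $f$ has a subgradient of norm at most $\delta$ at $y$, so $\|y-x^*\|\le\omega(\delta)$. Also $\delta\|y-x\|\le f(x)-f(y)\le F(x)$.

The last term of (2) matters only where the gradient is small. The next lemma uses the fact that large random steps push the iterate out of that region.

**Lemma 4.1.** *There is $\bar\varepsilon>0$, depending only on $\eta_0,\eta_1,\sigma$, with the following property. If $\varepsilon\le\bar\varepsilon$ and $\varepsilon/2\le\varepsilon_j\le\varepsilon$ for $i\le j<k$, then with $\delta=\sqrt{8C_0\varepsilon}$,*

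$$\mathbb EW_k\le2e^{-\theta\varepsilon(k-i)/8}\,\mathbb EW_i+CK\delta\,\omega(\delta).$$

*Proof.* We may assume $\omega(\delta)<\infty$. Take $R>\omega(\delta)$ and put

$$U(x)=\frac\delta8\sqrt{R^2+\|x-x^*\|^2},\qquad\Psi_j=W_j-U(x^j).$$

The function $U$ is convex and $\|\nabla U\|\le\delta/8$. By (4), $0\le U\le\delta R/4+F/8$. Therefore

$$\Psi_j\le W_j\le\tfrac87(\Psi_j+\delta R/4).\tag{5}$$

Let $J_j=U(x^{j+1})-U(x^j)-\langle\nabla U(x^j),x^{j+1}-x^j\rangle\ge0$. By (1),

$$\mathbb E_jU(x^{j+1})\ge U(x^j)-\tfrac\delta8\ell_j(n_j+p_j)+\mathbb E_jJ_j.$$

Subtract this from (2). For $\delta\le1$ we obtain

$$\mathbb E_j\Psi_{j+1}\le\Big(1-\frac{\theta\varepsilon}8\Big)\Psi_j+S_j,\qquad S_j=\frac{\ell_j}8\big(\delta^2+\delta n_j-2n_j^2\big)-\mathbb E_jJ_j.$$

If $n_j\ge\delta$, then $S_j\le0$.

If $n_j<\delta$, then $\|x^j-x^*\|\le R$. On the ball of radius $2R$ about $x^*$ we have $\nabla^2U\succeq c(\delta/R)I$. So a step of length $s\le R$ has $J_j\ge c\delta s^2/R$. By convexity along the step, a step of length $s>R$ has $J_j\ge c\delta s$. With conditional probability at least $\sigma$, the length is at least $q_0\sigma\ell_j$. Hence

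$$S_j\le\delta^2\ell_j/4-c_1\delta\ell_j\min\{1,\ell_j/R\}.$$

Choose $\bar\varepsilon$ so that $\delta\le\min\{1,c_1\}$. The right side can then be positive only if $\ell_j\le\delta R/(4c_1)$.

Thus $S_j\le C\delta^3R$ in all cases. Iterating gives

$$\mathbb E\Psi_k\le e^{-\theta\varepsilon(k-i)/8}\,\mathbb EW_i+\frac{C\delta^3R}{\theta\varepsilon}.$$

Now use (5) and $\delta^2=8C_0\varepsilon$, and let $R\downarrow\omega(\delta)$. □

**Theorem 4.2.** *Suppose that $\varepsilon_1\le\bar\varepsilon$ and $0\le1/\varepsilon_{k+1}-1/\varepsilon_k\le\theta/64$ for all $k\ge1$. Put*

$$\delta_k=4\sqrt{C_0\varepsilon_k},\qquad\Gamma_k=\exp\Big(\frac\theta{16}\sum_{j=1}^{k-1}\varepsilon_j\Big).$$

*Then for every $x^0$, $\lambda_0$ and $k\ge1$,*

$$\mathbb E[F(x^k)+\lambda_k]\le\frac C{\Gamma_k}\left[\lambda_0\Big(1+\frac{F(x^0)}{\lambda_0}\Big)^{1+\theta}+K\max_{1\le j\le k}\Gamma_j\,\delta_j\,\omega(\delta_j)\right].$$

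*Proof.* Let $\mathcal M$ denote the maximum in the statement, and put $u_j=\Gamma_j\mathbb EW_j$. Split $\{1,\dots,k-1\}$ into consecutive blocks $[i,i')$, each as long as possible subject to $\varepsilon_j\ge\varepsilon_i/2$.

Apply Lemma 4.1 to a block, with $\varepsilon=\varepsilon_i$. Its exponential factor is at most $(\Gamma_i/\Gamma_{i'})^2$, and its $\delta$ is at most $\delta_{i'-1}$. Since $\Gamma_{i'}\le2\Gamma_{i'-1}$, we get

$$u_{i'}\le2(\Gamma_i/\Gamma_{i'})\,u_i+CK\mathcal M.$$

For each block except possibly the last, $1/\varepsilon_{i'}-1/\varepsilon_i>1/\varepsilon_i$. Such a block has length at least $64/(\theta\varepsilon_i)$. The sum of the $\varepsilon_j$ over it is then at least $32/\theta$, so $2\Gamma_i/\Gamma_{i'}\le2e^{-2}<1/2$.

Summing the resulting geometric series gives $u_k\le2\mathbb EW_1+CK\mathcal M$. To finish, note that $V_1\le F(x^0)+(1+2A)\lambda_0$, that $\ell_1\ge\lambda_0$, and that $F_k+\lambda_k\le W_k$. □

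If the conditions on $\varepsilon_k$ hold only for $k\ge k_1$, the proof can be started at $k_1$. The first term in the bracket becomes $\Gamma_{k_1}\mathbb EW_{k_1}$, and the maximum runs over $j\ge k_1$.

**Corollary 4.1.**

*(i) Let $\bar\omega\ge\omega$ be positive and finite on $(0,\delta_*]$. Suppose that, for some $\nu\ge0$, $\bar\omega(t\delta)\le t^\nu\bar\omega(\delta)$ whenever $t\ge1$ and $t\delta\le\delta_*$. Suppose that $\varepsilon_k\to0$ and, for large $k$,*

$$0\le\frac1{\varepsilon_{k+1}}-\frac1{\varepsilon_k}\le\frac{\theta}{64(1+\nu)}.\tag{6}$$

*Then*

$$\mathbb E\|x^k-x^*\|=O\big(\bar\omega(\sqrt{\varepsilon_k})\big),\qquad\mathbb E[F(x^k)+\lambda_k]=O\big(\sqrt{\varepsilon_k}\,\bar\omega(\sqrt{\varepsilon_k})\big).$$

*In particular, if $\varepsilon_k=h/k$ for large $k$, with $h\ge C(1+\nu)\kappa\sqrt d$, then $\mathbb E\|x^k-x^*\|=O(\bar\omega(k^{-1/2}))$.*

*(ii) If $\omega(\delta_*)=0$ for some $\delta_*\in(0,1]$ and $\varepsilon_k\equiv\varepsilon\le c\delta_*^2$, then $\mathbb E\|x^k-x^*\|=O(e^{-\theta\varepsilon k/16})$.*

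*Proof.* (i) Put $\Phi_k=\delta_k\bar\omega(\delta_k)$. For large $k$, condition (6) gives

$$\Phi_k/\Phi_{k+1}\le(\varepsilon_k/\varepsilon_{k+1})^{(1+\nu)/2}\le e^{\theta\varepsilon_k/128}\le\Gamma_{k+1}/\Gamma_k.$$

So $\Gamma_k\Phi_k$ is eventually positive and nondecreasing. Theorem 4.2 then gives $\mathbb E[F_k+\lambda_k]=O(\Phi_k)$. The distance bound follows from (4) with $\delta=\delta_k$.

(ii) The maximum in Theorem 4.2 is zero. Apply (4) with $\delta=\delta_*$. □

Thus, for given $\kappa$ and $d$, one value of $h$ serves all growth exponents $1+\beta\ge2$. It gives distance $O(k^{-1/(2\beta)})$ and objective error $O(k^{-(1+\beta)/(2\beta)})$. If no bound on $\kappa$ or $\nu$ is available, (6) still holds for $\varepsilon_k=(\log\log k)/k$. It also holds for $\varepsilon_k=k^{-0.9}$.

### 4.3 A lower bound

**Proposition 4.1.** *Let $d=1$, $f_\xi(x)=|x-\xi|$ and $\beta\ge1$. There is $B=B(\beta)$ such that, for every $k$, there are two laws on $[-1,1]$ with the following properties.*

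- *Both satisfy Assumption 3.2 with $\kappa=B$, and $\omega(\delta)\le B\delta^{1/\beta}$ for $\delta\le1/2$.*
- *Every estimator of $x^*$ from $k$ samples has expected error at least $k^{-1/(2\beta)}/B$ under one of them.*

*Proof.* We use Le Cam's two-point method. Let $w=k^{-1/(2\beta)}$ and $t=w^\beta/4$. Let $P_0$ have density $\max\{|x|,w\}^{\beta-1}/N$ on $[-1,1]$, where $2/\beta\le N\le2$. Put $dP_\pm=(1\pm t\operatorname{sign}x)\,dP_0$. The medians of $P_\pm$ are $\pm x_0$, with

$$x_0=\frac{Nw}{8(1+t)}\in\Big[\frac w{5\beta},\frac w4\Big].$$

Let $r=|x-x^*|$. On $[-1,1]$, up to factors depending on $\beta$, we have $f''\asymp\max\{r,w\}^{\beta-1}$ and $|f'|\asymp r\max\{r,w\}^{\beta-1}\ge r^\beta$. Outside this interval, $f''=0$ and $|f'|=1$. Since $F\le r|f'|$, the first property follows.

The Kullback–Leibler divergence between the $k$-fold products is $kt\log\frac{1+t}{1-t}\le3/16$. By Pinsker's inequality their total variation distance is below $1/2$. So the two expected errors sum to at least $x_0$. □

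With $\varepsilon_k=h/(k+k_0)$ and suitable $h,k_0$, the bound of Theorem 4.2 is uniform over the laws having the first property. SNGD is therefore minimax optimal on this class, up to a constant.

## 5 Least Absolute Deviations

### 5.1 Assumptions

Let $\xi=(a,b)$, with $\|a\|=1$ and $b=\langle a,x^*\rangle+e$. The noise $e$ is symmetric and independent of $a$, and no moments are required. Take

$$f_\xi(x)=|\langle a,x\rangle-b|-|b|,\qquad g_\xi(x)=a\operatorname{sign}(\langle a,x\rangle-b),\qquad\operatorname{sign}0=1.$$

Let $\eta_0<2$, so that Assumption 3.1 holds with $\sigma=1$. The algorithm is now very simple. It multiplies the step size by $\eta_1/2$ if the residual of the test sample has different signs at the last two iterates, and by $1+\varepsilon_{k-1}$ otherwise.

Put $G(t)=\mathbb P(|e|\le t)$ and $Q(v)=\sup\{t>0:G(t)\le v\}$, with $\sup\emptyset=0$.

**Proposition 5.1.** *Suppose that $\langle a,u\rangle$ has a density bounded by $M$ for every unit vector $u$, and that $G(2t)\le M'G(t)$ for all $t>0$. Then Assumption 3.2 holds with $\kappa$ depending only on $M$ and $M'$, and*

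$$\omega(\delta)\le4M\,Q(8M\delta).$$

*If $a$ is uniform on the sphere, $d\ge3$, and $G$ is concave on $[0,\infty)$, then one can take $\kappa=1$.*

*Proof.* Let $x=x^*+ru$ with $r>0$ and $\|u\|=1$, and put $Z=|\langle a,u\rangle|$. Then $\mathbb P(Z\ge1/(4M))\ge1/2$. By symmetry of $e$,

$$\langle\nabla f(x),u\rangle=\mathbb E[Z\,G(rZ)]\ge\frac1{8M}G\Big(\frac r{4M}\Big)>0.$$

This proves uniqueness of the minimizer and the bound on $\omega$.

Let $s=\|y-x\|\le r$. If $g_\xi(y)\ne g_\xi(x)$, then $|r\langle a,u\rangle-e|\le s$, and hence $|e|\le2r$. Conditioning on $e$ bounds the probability of this event by $2MG(2r)s/r$. Thus $\nabla f$ is locally Lipschitz off $x^*$, and $\|\nabla^2f(x)\|\le4MG(2r)/r$ almost everywhere. Since $F\le r\|\nabla f\|$,

$$\frac{F\|\nabla^2f\|}{\|\nabla f\|^2}\le32M^2\,\frac{G(2r)}{G(r/(4M))}.$$

The doubling condition bounds the right side.

In the spherical case $f$ is radial, and its radial derivative $\psi(r)=\mathbb E[ZG(rZ)]$ is concave and nonnegative. The Hessian has eigenvalues $\psi/r$ and $\psi'\le\psi/r$, while $F\le r\psi$. □

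Corollary 4.1 now applies to irregular noise.

- If $G(t)\asymp t^\beta$ near zero, for any $\beta>0$, then $\varepsilon_k=h/k$ with $h$ large gives $\mathbb E\|x^k-x^*\|=O(k^{-1/(2\beta)})$. This is the rate of the batch estimator [12].
- If $\mathbb P(e=0)>0$, a small constant $\varepsilon$ gives linear convergence, however large the remaining errors are.

The hinge loss $(1-\langle z,x\rangle)_+$ with $\|z\|=1$ is also covered. Suppose that $\eta_0<1$, that the one-dimensional marginals of $z$ have uniformly bounded densities, that $\inf_x\mathbb P(\langle z,x\rangle<1)>0$, and that $F$ grows quadratically near $x^*$ (see [13] for sufficient conditions). The same crossing estimate gives $\|\nabla^2f\|=O(1/(1+r))$. Convexity gives $\|\nabla f\|\ge F/r\gtrsim\min\{1,r\}$, and Assumption 3.2 follows.

### 5.2 The exact exponent

**Theorem 5.1.** *Let $d\ge4$ and let $a$ be uniform on the sphere. Let $e$ have a continuous even density $\varphi$ that is nonincreasing on $[0,\infty)$. Suppose either that $\sum\varepsilon_k<\infty$, in which case put $h=0$, or that $\varepsilon_k=h/k$ for large $k$. Define*

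$$\tau=\frac{2(1+h)}{d\,m_d\log(2/\eta_1)}.$$

*Then for every $x^0$ and $\lambda_0$, almost surely,*

$$\lambda_k=k^{-1+o(1)},\qquad\|x^k-x^*\|\le k^{-\min\{\tau,1/2\}+o(1)}.$$

*If $\tau\le1/2$, then $\|x^k-x^*\|=k^{-\tau+o(1)}$ almost surely.*

*Proof.* Take $x^*=0$. The function $f$ is radial and $C^2$, with $\nabla^2f(0)=\mu I$ for $\mu=2\varphi(0)/d$. By Proposition 5.1 our assumptions hold. All limits below are almost sure.

*Step 1: $x^k\to0$ and $\lambda_k\to0$.* For $h=0$ this is Theorem 4.1, so let $h>0$.

Suppose that $D_k<4C_0\varepsilon_k$ and $k$ is large. By (1), the gradients at $x^k$ and $x^{k-1}$ are both small, so both points lie in a ball on which $f$ is $\mu/2$-strongly convex. Then (1) gives $\mu\lambda_{k-1}/2\le2p_k$, and so $\ell_k=O(\varepsilon_k)$.

Hence the last two terms of (2) always sum to at most $O(\varepsilon_k^2)$. By the Robbins–Siegmund theorem, $W_k$ converges and $\sum\varepsilon_kW_k<\infty$. Therefore $W_k\to0$.

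*Step 2: the step size.* Let $N_k$ be the number of cuts up to iteration $k$, and let $T_k=\sum_{j=1}^{k-1}\ell_j$. Since $\lambda_k\to0$, we have $N_k\to\infty$.

A cut occurs when the noise of the test sample falls between $\langle a,x^{k-1}\rangle$ and $\langle a,x^k\rangle$. Hence $p_k\sim\varphi(0)m_d\ell_k$. Lévy's lemma gives $T_k\to\infty$ and $N_k\sim\varphi(0)m_dT_k$. The update rule gives

$$\log\ell_k=h\log k-(1+o(1))N_k\log(2/\eta_1).$$

With $\Lambda=\varphi(0)m_d\log(2/\eta_1)$, this reads $\ell_k=k^he^{-(\Lambda+o(1))T_k}$. So for any $\Lambda'>0$,

$$e^{\Lambda'T_{k+1}}-e^{\Lambda'T_k}\sim\Lambda'\ell_ke^{\Lambda'T_k}=k^he^{(\Lambda'-\Lambda+o(1))T_k}.$$

This difference is eventually below $k^h$ if $\Lambda'<\Lambda$, and above $k^h$ if $\Lambda'>\Lambda$. Summing, and letting $\Lambda'\to\Lambda$, gives $\Lambda T_k\sim(1+h)\log k$. Consequently

$$\ell_k=k^{-1+o(1)},\qquad\mu T_k\sim\tau\log k.\tag{7}$$

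The factor $\varphi(0)$ cancels in the second relation.

*Step 3: the upper bound.* The step $s_k=x^{k+1}-x^k$ has norm at most $\ell_k$. It equals $-\ell_kg_k$ outside an event of conditional probability $O(\ell_k)$. Since $g_k=\pm a$,

$$\mathbb E_ks_k=-(\mu+o(1))\ell_kx^k+O(\ell_k^2),\qquad\mathbb E_k[s_ks_k^{\top}]=\ell_k^2\big(I/d+o(1)\big).\tag{8}$$

Take $0<\mu'<\mu$ with $\tau\mu'/\mu<1/2$, and put $Y_k=e^{2\mu'T_k}\|x^k\|^2$. By (8), eventually

$$\mathbb E_kY_{k+1}\le Y_k+O(\ell_k^2e^{2\mu'T_k}).$$

The error is summable by (7), so $Y_k$ is bounded. Letting $\mu'$ increase to its allowed limit proves the upper bound.

*Step 4: the lower bound.* Put $\chi_k(x)=(\|x\|^2+k^{-3/2})^{-1/2}$ and $\chi=\chi_k(x^k)$. Then $\chi\to\infty$, and $\ell_k\chi\le\ell_kk^{3/4}\to0$. Direct differentiation gives

$$\nabla\chi_k=-\chi_k^3\,x,\qquad\operatorname{tr}\nabla^2\chi_k\le-(d-3)\chi_k^3,$$

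and the derivatives of order $j\le3$ are $O(\chi_k^{j+1})$.

Since $1/\chi_k$ is 1-Lipschitz, we have $\chi_k\sim\chi$ within distance $\ell_k$ of $x^k$. In the same region, $\chi_{k+1}-\chi_k=O(k^{-5/2}\chi^3)$. Taylor's formula and (8) yield

$$\mathbb E_k\chi_{k+1}(x^{k+1})\le\chi+(\mu+o(1))\ell_k\chi-\Big(\frac{d-3}{2d}+o(1)\Big)\ell_k^2\chi^3+O\big(\ell_k^2\chi^2+\ell_k^3\chi^4+k^{-5/2}\chi^3\big).$$

Each of the last three errors is $o(\ell_k^2\chi^3)$, so the negative term absorbs them.

For every $\mu'>\mu$, the sequence $e^{-\mu'T_k}\chi_k(x^k)$ therefore eventually satisfies the supermartingale inequality, and so it is bounded. By (7),

$$\|x^k\|^2+k^{-3/2}\ge k^{-2\tau\mu'/\mu+o(1)}.$$

If $\tau\le1/2$ and $\mu'$ is close to $\mu$, the term $k^{-3/2}$ is negligible. Letting $\mu'\downarrow\mu$ completes the proof. □

For summable growth, $\tau\sim\sqrt{2\pi/d}\,/\log(2/\eta_1)$ as $d\to\infty$. With the value $\eta_1=0.35$ used for SNGD in [6] and $d=300$, the exponent is about $0.083$.

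The theorem also shows that, for fixed $\eta_1$, the rate $k^{-1/2}$ requires $h$ of order at least $\sqrt d$. Here $\kappa=1$ and one can take $\nu=1$, so the condition on $h$ in Corollary 4.1 has the correct order in the dimension.

## 6 Conclusion

On piecewise linear stochastic losses, SNGD senses the curvature of the expected loss through the frequency of its cuts. This produces a decaying step size and exact convergence. A summable growth sequence makes the rate deteriorate with the dimension, while $\varepsilon_k=h/k$ with $h$ large gives a last iterate that adapts to the growth of the objective with no logarithmic loss.

The analysis uses fresh single samples and an expected loss that is smooth away from its minimizer. It does not cover mini-batches, repeated passes over a finite data set, or the momentum variants of [6]. We do not claim that the prefactor $K$ in Theorem 4.2 is optimal.
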